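\documentclass[11pt]{article}
\usepackage{palatino,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PA}[1]{P^*_{\rA,#1}}
\newcommand{\PB}[1]{P^*_{\rB,#1}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\ev}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}

\title{\bf Optimal two-message quantum protocols\\ for dice with at least four faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

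\begin{document}
\maketitle

\begin{abstract}
In die-rolling, two mistrustful parties must agree on a sample from a
distribution $p$. By a theorem of Kitaev, each outcome $c$ can be forced by one
of them with probability at least $\sqrt{p_c}$. The protocols of Aharon and
Silman (2010) approach this bound by calling weak coin-flipping, which takes a
number of rounds that is super-polynomial in the inverse error.

We show that \emph{two messages} suffice to approach Kitaev's bound for all
outcomes if and only if $\sqrt{p_c}+\sqrt{p_{c'}}\le 1$ for all $c\neq c'$. For
a fair die with $D\ge4$ faces the protocols are explicit: one message of
$q\ge3$ qubits and one classical reply give cheating probabilities at most
$1/\sqrt D+2^{-q}$. A three-message protocol based on commitment achieves the
same. Thus the framework that Nayak, Sikora, and Tun\c{c}el (2014) searched for
good coin-flipping protocols is optimal for every fair die with at least four
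faces. If $D$ is not a square, neither classical protocols with a bounded number
of messages nor three-message protocols with commuting commitment states
approach the bound.

Coins behave differently. For every fixed number of messages, we prove that
coin-flipping protocols based on bit-commitment are bounded away from Kitaev's
bound, for arbitrary commitment states of arbitrary finite dimension. Our gap
depends on the number of messages.
\end{abstract}

\section{Introduction}

This paper asks how simple an optimally secure protocol for generating shared
randomness can be. For the protocols we consider, the question reduces to one in
linear algebra: when does a weighted sum of orthogonal projections equal the
identity?

\subsection{Quantum coin-flipping and die-rolling}

Alice and Bob wish to sample from a distribution $p$ on $D$ outcomes by
exchanging messages. Let $\PA c$ be the largest probability with which a
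dishonest Alice can make honest Bob output $c$, and define $\PB c$ likewise.
When $p$ is uniform we speak of a \emph{fair die}. A fair die with $D=2$ is a
strong coin-flip.

Kitaev~\cite{Kit03} proved that every quantum protocol satisfies
\begin{equation}\label{eq:kitaev}
\PA c\,\PB c\ \ge\ p_c \qquad\text{for every outcome } c;
\end{equation}
see also~\cite{ABDR04,AS10}. We call a class of protocols \emph{optimal for $p$}
if, for each $\delta>0$, it contains a protocol for $p$ with
$\PA c,\PB c\le\sqrt{p_c}+\delta$ for all $c$.

Chailloux and Kerenidis~\cite{CK09} gave an optimal class for the fair coin.
Aharon and Silman~\cite{AS10} extended it to biased coins and to fair dice. Both
constructions call Mochon's weak coin-flipping protocols~\cite{Moc07} with
vanishing bias. Those protocols have since been made explicit~\cite{ARVW25}, but
they are necessarily long. Weak coin-flipping with bias $\delta$ needs
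$\exp(\Omega(1/\sqrt\delta))$ messages~\cite{Mil20}, and this is
tight~\cite{WCF26}.

\subsection{Simple protocols based on commitment}

A much simpler design has each party commit to a random value, open it, and
output the sum. For the coin, three messages of this kind give cheating
probability $3/4$~\cite{Amb01,SR01}. Nayak and Shor~\cite{NS03} studied the
general class, in which the two commitments are interleaved over many rounds.

Nayak, Sikora, and Tun\c{c}el~\cite{NST14} asked how secure this class can be.
They searched a subclass built from commuting states in the style of
Mochon~\cite{Moc05}, examined more than $10^{16}$ coin-flipping protocols, and
found none better than $3/4$. Later they proved that no single protocol in the
subclass attains $1/\sqrt2$~\cite{NST15}. That result does not cover
non-commuting states, or limits of protocols of growing dimension.

Sikora~\cite{Sik16} carried the design over to fair dice. He observed that a
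classical protocol attains $1/\sqrt D$ when $D$ is a square. For all other $D$
he gave commitment-based protocols with cheating probability near, but strictly
above, $1/\sqrt D$. For a six-sided die his value is $4/9\approx0.4444$, against
$1/\sqrt6\approx0.4082$.

\subsection{The results}

Our main theorem identifies the distributions that can be sampled optimally
with two messages. One message never suffices, because its sender can force any
outcome.

\begin{theorem}\label{thm:main}
Let $p$ be a distribution on $D\ge2$ outcomes, all of positive probability.
Two-message quantum protocols are optimal for $p$ if and only if
\begin{equation}\label{eq:cond}
\sqrt{p_c}+\sqrt{p_{c'}}\ \le\ 1\qquad\text{for all } c\ne c' .
\end{equation}
\end{theorem}

Condition~\eqref{eq:cond} holds whenever no outcome has probability above $1/4$.
For fair dice it says that $D\ge4$. In that case the protocols can be written
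down directly, and they can also be put in commitment form.

\begin{theorem}\label{thm:dice}
Let $D\ge4$ and $q\ge3$ be integers. There are explicit protocols for the fair
$D$-sided die, of each of the following forms, that meet~\eqref{eq:kitaev} with
equality and have all cheating probabilities at most $1/\sqrt D+2^{-q}$.
\begin{enumerate}
\item Alice sends $q$ qubits, and Bob replies with the outcome.
\item Alice commits with $q$ qubits, Bob announces a random value, and Alice
opens her commitment.
\end{enumerate}
\end{theorem}

So the commitment framework is optimal for every fair die with at least four
faces. In Section~\ref{sec:rigid} we find all points of Kitaev's curve for a
fair die that either form of protocol can approach. We also show that, when $D$
is not a square, the commitment states in a three-message protocol must fail to
commute, and that classical protocols with a bounded number of messages are not
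optimal.

Finally we return to the coin, and to the whole class of Nayak and Shor.

\begin{theorem}\label{thm:coin}
For every $n$ there is $\delta_n>0$ such that every $n$-message coin-flipping
protocol based on bit-commitment, with arbitrary states of arbitrary finite
dimension, satisfies $\max\{\PA0,\PB0\}\ge1/\sqrt2+\delta_n$.
\end{theorem}

We give no explicit value for $\delta_n$, and we do not show that it stays
bounded away from $0$ as $n$ grows. In particular, we do not determine the least
bias of this class.

\paragraph{Organization of the paper.}
Section~\ref{sec:bg} fixes notation and states the results we quote.
Section~\ref{sec:protocols} defines the protocols and proves
Theorem~\ref{thm:dice}. Section~\ref{sec:general} constructs protocols under
condition~\eqref{eq:cond}, and Section~\ref{sec:rigid} shows that the condition
is necessary. Section~\ref{sec:coin} treats the coin. The longer proofs are in
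the appendix.

\section{Background and notation}\label{sec:bg}

\subsection{Linear algebra and quantum information}

All registers are finite-dimensional, and $e_1,\dots,e_d$ is the standard basis
of $\C^d$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite, and
$\inner XY=\tr(X^*Y)$. The Frobenius, nuclear, and operator norms are
$\norm\cdot_2$, $\norm\cdot_*$, and $\norm\cdot_{\rm op}$. Projections are
orthogonal. We use the facts that the square root is operator monotone and that
the inverse reverses the order of positive definite matrices.

The fidelity of two states is $\rF(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_*^2$.
It is at least $\inner{\sqrt\rho}{\sqrt\sigma}^2$. By Uhlmann's theorem, if
$\psi$ purifies $\sigma$, then $\rF(\rho,\sigma)$ is the largest value of
$\psi^*\tilde\rho\,\psi$ over extensions $\tilde\rho$ of $\rho$. A party holding
the purification of $\rho$ can produce any such extension. We write
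$\Phi_d=d^{-1/2}\sum_j e_j\otimes e_j$.

\subsection{Sums of projections}

Let $\Sigma_D$ be the set of real numbers $y$ for which there are $D$
projections on a nonzero Hilbert space, possibly infinite-dimensional, with sum
$y\,\id$. The following result is used only in Theorem~\ref{thm:curve} and the
remarks after it.

\begin{proposition}[Kruglyak, Rabanovich, and Samo\u{\i}lenko~\cite{KRS02}]
\label{prop:krs}
We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $D\ge4$,
the set $\Sigma_D$ is the union of a set of rational numbers and the closed
interval with endpoints $(D\pm\sqrt{D^2-4D})/2$. Every rational element of
$\Sigma_D$ is realized in finite dimension.
\end{proposition}

\section{Die-rolling protocols}\label{sec:protocols}

\subsection{Definitions}

We use the communication model of~\cite{NST14} and label outcomes by $\Z_D$. The
parties start in a product state, exchange a fixed number of messages, and then
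each outputs an outcome or aborts. In a \emph{protocol for $p$}, two honest
parties never abort and always agree, and their outcome has distribution exactly
$p$. A dishonest party may apply any quantum operations to the registers it
holds.

\begin{definition}[Protocol based on commitment]\label{def:commit}
The protocol is specified by two orthonormal families of states
$(\psi_a)_{a\in\Z_D}$ and $(\phi_b)_{b\in\Z_D}$, each on several registers.
\begin{itemize}
\item Alice picks $a$ uniformly and prepares $\psi_a$. Bob picks $b$ uniformly
and prepares $\phi_b$.
\item They send each other all of these registers, according to a fixed
schedule of $n$ messages.
\item Alice measures what she received using the projections $\phi_b\phi_b^*$
and their complement. On result $b$ she outputs $a+b$, and on the complement she
aborts. Bob acts in the same way, using the projections $\psi_a\psi_a^*$.
\end{itemize}
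\end{definition}

For $D=2$ these are the coin-flipping protocols \emph{based on bit-commitment}.
Versions with mixed states or weaker tests reduce to this form, with one more
message and no larger bias~\cite[Lemma~2.1]{NS03}.

Suppose there are three messages, sent by Alice, Bob, and Alice. Then Bob simply
announces $b$. Let $\omega_a$ be the state of Alice's first message. A cheating
Bob has to guess $a$, and a cheating Alice has to open a uniformly random value.
Hence, for every $c$ (see~\cite[Section~2]{Sik16}),
\begin{equation}\label{eq:three}
\PB c=\frac1D\min\{\tr Z: Z\succeq\omega_a\text{ for all }a\},\qquad
\PA c=\frac1D\max_\sigma\sum_a\rF(\sigma,\omega_a),
\end{equation}
where $\sigma$ ranges over states. Any states $\omega_a$ can occur, since we may
purify them and add a copy of $a$ to the last message.

\subsection{A family of protocols}

Let $(\Pi_c)_{c\in\Z_D}$ be projections of rank $r\ge1$ on $\C^d$ with
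\begin{equation}\label{eq:frame}
\sum_c\Pi_c=y\,\id,\qquad y=Dr/d .
\end{equation}
Such a family is called a \emph{tight fusion frame}. It defines two protocols.

\begin{definition}[Frame protocols]
The \emph{two-message frame protocol} is as follows.
\begin{itemize}
\item Alice prepares $\Phi_d$ and sends one half to Bob.
\item Bob measures it with the POVM $(\Pi_c/y)_c$. He sends the result $c$ to
Alice and outputs it.
\item Alice measures her half with $(\Pi_c^\T,\id-\Pi_c^\T)$. She outputs $c$ on
the first result and aborts on the second.
\end{itemize}
The \emph{three-message frame protocol} is the protocol based on commitment with
$\omega_a=\Pi_a/r$.
\end{definition}

The pattern in which one party measures half of an entangled state, and the
result is then checked, is due to Spekkens and Rudolph~\cite{SR02}, who used it
for weak coin-flipping. Frames of commuting projections recover the subset
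protocols of~\cite{Sik16}.

\begin{lemma}\label{lem:frame}
Both are protocols for the fair die. For every $c$, the first has
$(\PA c,\PB c)=(1/y,\,y/D)$ and the second has $(\PA c,\PB c)=(y/D,\,1/y)$.
\end{lemma}

\begin{proof}
In an honest run of the first protocol, $c$ has probability $r/(dy)=1/D$.
Alice's half is then in the state $\Pi_c^\T/r$, so she accepts. Whatever a
cheating Alice sends, Bob obtains $c$ with probability at most
$\norm{\Pi_c/y}_{\rm op}=1/y$. Whatever a cheating Bob does, Alice's reduced
state is $\id/d$, so she accepts $c$ with probability at most $r/d=y/D$.

For the second protocol, take $Z=\id/r$ in~\eqref{eq:three} to get
$\PB c\le1/y$. Since $\rF(\sigma,\omega_a)\le\inner\sigma{\Pi_a}$, we also have
$\PA c\le y/D$.

In both cases the two upper bounds have product $1/D$, so they are tight
by~\eqref{eq:kitaev}.
\end{proof}

\subsection{Explicit frames}

We use the \emph{spectral tetris} construction of Casazza, Fickus, Mixon, Wang,
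and Zhou~\cite{CFM11}, and include the short verification.

\begin{lemma}\label{lem:tetris}
Let $r,d$ be positive integers such that $y=Dr/d$ lies in $[2,D-2]$. Then there
are explicit real projections of rank $r$ that satisfy~\eqref{eq:frame}.
\end{lemma}

\begin{proof}
For $0\le j\le d$, put $k_j=\lfloor jy\rfloor$ and $t_j=jy-k_j$. Then $k_d=Dr$,
$t_d=0$, and $2\le k_j-k_{j-1}\le D-2$. Define unit vectors $f_1,\dots,f_{Dr}$
as follows. Let $f_i=e_1$ for $i\le k_1$. For $1\le j<d$, let
\[
f_{k_j+1},\,f_{k_j+2}=\sqrt{t_j/2}\;e_j\pm\sqrt{1-t_j/2}\;e_{j+1},
\qquad f_i=e_{j+1}\quad(k_j+2<i\le k_{j+1}).
\]
In $\sum_if_if_i^*$ the off-diagonal terms cancel in pairs. The first diagonal
entry is $k_1+t_1=y$. For $j\ge2$, the $j$th is
$(2-t_{j-1})+(k_j-k_{j-1}-2)+t_j=y$.

The $j$th coordinate of $f_i$ vanishes unless $k_{j-1}<i\le k_j+2$, a range of
at most $D$ consecutive indices. So vectors with distinct indices that are
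congruent modulo $D$ have disjoint supports. We may therefore take
$\Pi_c=\sum_{i\equiv c}f_if_i^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dice}]
Take $d=2^q$ and $r=\lceil d/\sqrt D\rceil$, so that
$\sqrt D\le y<\sqrt D+D/d$. If $D=4$, then $y=2$. If $D\ge5$, then
$1-2/D-1/\sqrt D>1/8\ge1/d$, so $y\le D-2$. Lemmas~\ref{lem:frame}
and~\ref{lem:tetris} give protocols with cheating probabilities
$1/y\le1/\sqrt D$ and $y/D\le1/\sqrt D+2^{-q}$.
\end{proof}

Better rational approximations $r/d$ to $1/\sqrt D$ give good protocols in small
dimension, as Table~\ref{tab} shows.

\begin{table}[ht]
\caption{The largest cheating probability for some fair dice.}\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$D$ & Sikora~\cite{Sik16} & $(d,r)$ & Frame protocols & $1/\sqrt D$\\
\hline\hline
5 & 0.4667 & $(9,4)$ & 0.4500 & 0.4472\\
6 & 0.4444 & $(5,2)$ & 0.4167 & 0.4082\\
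6 & 0.4444 & $(22,9)$ & 0.4091 & 0.4082\\
7 & 0.4000 & $(8,3)$ & 0.3810 & 0.3780\\
8 & 0.3636 & $(17,6)$ & 0.3542 & 0.3536\\
10 & 0.3250 & $(19,6)$ & 0.3167 & 0.3162\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Arbitrary distributions}\label{sec:general}

For a general distribution we would like a POVM whose $c$th element is
$\sqrt{p_c}$ times a projection of relative rank $\sqrt{p_c}$. The next lemma
provides one, up to rounding of the ranks.

\begin{lemma}\label{lem:pack}
Let $D\ge2$, and let $w_c>0$ satisfy $\sum_cw_c^2=1$ and $w_c+w_{c'}\le1$ for
all $c\ne c'$. For every $d$ there are projections $\Pi_c$ on $\C^d$, of ranks
$k_c=\lfloor dw_c\rfloor$, such that $\sum_cw_c\Pi_c\preceq\id$.
\end{lemma}

The proof minimizes a frame potential, as in Benedetto and Fickus~\cite{BF03}.
It then applies a dimension count of the kind used for general representations
of quivers~\cite{Sch92}.

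\begin{proof}
Choose projections of the given ranks that minimize $\tr S^2$, where
$S=\sum_cw_c\Pi_c$. Replacing $\Pi_c$ by $e^{tK}\Pi_ce^{-tK}$, with $K$
anti-Hermitian, changes the objective at rate $2w_c\tr(K[\Pi_c,S])$. So each
$\Pi_c$ commutes with $S$.

Suppose that the largest eigenvalue $\lambda$ of $S$ exceeds $1$. Let $V$ be its
eigenspace, and put $m=\dim V$ and $m_c=\dim(V\cap\operatorname{ran}\Pi_c)$.
Since $\tr S\le d$, we have $m<d$. Taking the trace of $S$ on $V$ gives
$\sum_cw_cm_c=\lambda m>m$.

Take linear maps $X_c:V\cap\operatorname{ran}\Pi_c\to V^\perp\cap\ker\Pi_c$, and
extend them by zero on the orthogonal complements of their domains. Conjugation
by $e^{t(X_c-X_c^*)}$ turns $\Pi_c$ into
\[
\Pi_c+t(X_c+X_c^*)+t^2(X_cX_c^*-X_c^*X_c)+O(t^3).
\]
If $\sum_cw_cX_c=0$, then the objective changes by
\[
2t^2\sum_cw_c\big(\tr(X_c^*SX_c)-\lambda\norm{X_c}_2^2\big)+O(t^3).
\]
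All eigenvalues of $S$ on $V^\perp$ are less than $\lambda$, so minimality
forces every $X_c$ to vanish. Thus $(X_c)_c\mapsto\sum_cw_cX_c$ is an injection
into the linear maps from $V$ to $V^\perp$. Comparing dimensions,
\[
\sum_cm_c(d-m-k_c+m_c)\le m(d-m).
\]
Put $u=m/d$, $u_c=m_c/d$, and $s=\sum_cw_cu_c$, so that $s>u$. Divide by $d^2$,
use $k_c/d\le w_c$, and regroup:
\begin{equation}\label{eq:count}
(1-u)\sum_cu_c(1-2w_c)+(1-u)s+\Big(\sum_cu_c^2-us\Big)\ \le\ u(1-u).
\end{equation}

The second term on the left exceeds $u(1-u)$. The third is positive, since
$\sum_cu_c^2\ge s^2$ by the Cauchy--Schwarz inequality. We reach a contradiction
once the first term is shown to be nonnegative.

This is clear if every $w_c$ is at most $1/2$. Otherwise, say $w_0=1-\gamma$
with $0<\gamma<1/2$. Then $w_c\le\gamma$ for $c\ne0$, and so
\[
\gamma\sum_{c\ne0}u_c\ \ge\ s-w_0u_0\ >\ u-w_0u_0\ \ge\ \gamma u_0 .
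\]
Hence $\sum_cu_c(1-2w_c)\ge(1-2\gamma)\big(\sum_{c\ne0}u_c-u_0\big)>0$.
\end{proof}

It remains to absorb the rounding error while keeping the honest distribution
exact.

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
Any POVM $(E_c)_c$ on $\C^m$ with $\tr E_c=mp_c$ defines a two-message protocol
for $p$. Alice sends half of $\Phi_m$. Bob measures it with Kraus operators
$\sqrt{E_c}$, and returns the register together with $c$. Alice accepts $c$ if
the two registers pass the projection onto the span of
$(\id\otimes\sqrt{E_c})\Phi_m$. Bob cannot change Alice's reduced state, so
Uhlmann's theorem gives the second of the bounds
\begin{equation}\label{eq:povm}
\PA c\le\norm{E_c}_{\rm op},\qquad
\PB c\le\rF\Big(\frac\id m,\frac{E_c^\T}{mp_c}\Big)
=\frac{(\tr\sqrt{E_c})^2}{m^2p_c}.
\end{equation}

Apply Lemma~\ref{lem:pack} with $w_c=\sqrt{p_c}$ and $d>\sqrt D$, and put
$\theta=(\sqrt D/d)^{1/2}$. The matrix $R=\id-\sum_cw_c\Pi_c\succeq0$ has trace
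at most $\sum_cw_c\le\sqrt D=\theta^2d$. So its eigenvectors with eigenvalue at
most $\theta$ span a space of dimension $m\ge(1-\theta)d$. Let
$J:\C^m\to\C^d$ be an isometry onto this space, and define
\[
G_c=(1-\theta)\,w_c\,J^*\Pi_cJ,\qquad
R'=\id-\sum_cG_c=\theta\,\id+(1-\theta)J^*RJ .
\]
Then $\theta\,\id\preceq R'\preceq2\theta\,\id$ and
$\tr G_c\le(1-\theta)dp_c\le mp_c$. The numbers
$\mu_c=(mp_c-\tr G_c)/\tr R'$ form a probability vector. Hence
$E_c=G_c+\mu_cR'$ is a POVM with $\tr E_c=mp_c$.

We have $\norm{E_c}_{\rm op}\le w_c+2\theta$. The function $\tr\sqrt{\cdot}$ is
subadditive, by the triangle inequality for the nuclear norm of the block row
$[\sqrt X\ \ \sqrt Y]$. Since $G_c$ has rank at most $dw_c$, it follows that
$\tr\sqrt{E_c}\le\sqrt{dw_c\,mp_c}+m\sqrt{2\theta}$. By~\eqref{eq:povm},
\[
\PA c\le w_c+2\theta,\qquad
\PB c\le\Big(\sqrt{\frac{w_c}{1-\theta}}+\sqrt{\frac{2\theta}{p_c}}\Big)^2 .
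\]
Both bounds tend to $\sqrt{p_c}$ as $d\to\infty$.
\end{proof}

For fixed $p$, these protocols reach error $\delta$ with $O(\log(1/\delta))$
qubits.

\section{The structure of optimal protocols}\label{sec:rigid}

\subsection{Two and three quantum messages}

Sums of projections are not just one way to reach Kitaev's bound. Every sequence
of protocols of these two forms that approaches equality in~\eqref{eq:kitaev}
has such a sum as a limit.

\begin{lemma}\label{lem:limit}
In each case below there are projections $\Pi_c$ in a von Neumann algebra with a
faithful normal tracial state $\tau$ that have the stated properties.
\begin{enumerate}
\item Suppose that a sequence of two-message protocols for $p$, with Alice
speaking first, has $\PA c\to w_c$ and $\PB c\to r_c$, where $w_cr_c=p_c>0$ for
all $c$. Then $\sum_cw_c\Pi_c=\id$ and $\tau(\Pi_c)=r_c$.
\item Suppose that a sequence of three-message protocols based on commitment has
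$\PA c\to y/D$ and $\PB c\to1/y$. Then $\sum_c\Pi_c=y\,\id$. If the states
$\omega_a$ of each protocol commute, then the $\Pi_c$ commute.
\end{enumerate}
\end{lemma}

We prove the lemma in Appendix~\ref{app:limit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Suppose that two-message protocols are optimal for $p$. By~\eqref{eq:kitaev},
there is a sequence of them with $\PA c,\PB c\to\sqrt{p_c}$. We may assume that
Alice speaks first, and apply Lemma~\ref{lem:limit} with $w_c=r_c=\sqrt{p_c}$.

Suppose that $w_c+w_{c'}>1$ for some $c\ne c'$. By Kaplansky's formula
$\tau(P)+\tau(Q)=\tau(P\vee Q)+\tau(P\wedge Q)$, the ranges of $\Pi_c$ and
$\Pi_{c'}$ share a unit vector. Evaluating $\sum_aw_a\Pi_a=\id$ on it gives
$w_c+w_{c'}\le1$, a contradiction.
\end{proof}

For fair dice we can also describe the unbalanced case.

\begin{theorem}\label{thm:curve}
For $D\ge2$ and $1\le y\le D$, the following are equivalent.
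\begin{enumerate}
\item $y\in\Sigma_D$.
\item Some sequence of two-message protocols for the fair die, with Alice
speaking first, has $(\PA c,\PB c)\to(1/y,\,y/D)$ for all $c$.
\item Some sequence of three-message protocols based on commitment has
$(\PA c,\PB c)\to(y/D,\,1/y)$ for all $c$.
\end{enumerate}
If the states $\omega_a$ commute in each protocol of the third item, then $y$ is
an integer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, each of the last two items implies the first. The
final claim follows too, because a sum of commuting projections has integer
spectrum.

Now let $y\in\Sigma_D$. By Proposition~\ref{prop:krs}, it is a limit of rational
elements of $\Sigma_D$, each realized in finite dimension. Taking the direct sum
of the $D$ cyclic shifts of such a family makes the ranks equal.
Lemma~\ref{lem:frame} then gives the protocols.
\end{proof}

Thus three-message protocols based on commitment are optimal for the fair die
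exactly when $D\ge4$. With commuting states they are optimal only when $D$ is a
square. For dice, the restriction to commuting states that was made
in~\cite{NST14} would therefore exclude the best three-message protocols.

For $D=3$ we still obtain a small improvement on the value $3/5$
of~\cite{Sik16}. Let $\Pi'_a$ project onto three lines in $\R^2$ at mutual
angles of $60^\circ$, and let $\Pi''_a$ project onto the three coordinate planes
of $\R^3$. Take $\omega_a=\frac12\Pi'_a\oplus\frac14\Pi''_a$. Then
$Z=\frac12\id\oplus\frac14\id$ gives $\PB c\le7/12$. The matrices
$N_a=\frac76\Pi'_a\oplus\frac78\Pi''_a$ sum to $\frac74\id$ and satisfy
$\inner{\omega_a}{N_a^{-1}}=1$, with inverses taken on the support. H\"older's
inequality gives
$\rF(\sigma,\omega_a)\le\inner\sigma{N_a}\inner{\omega_a}{N_a^{-1}}$, so
$\PA c\le7/12$ as well.

\subsection{Classical protocols}

For a bounded number of messages, quantum communication is essential.

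\begin{theorem}\label{thm:classical}
If $D$ is not a square, then for each fixed $n$, classical protocols with $n$
messages are not optimal for the fair $D$-sided die.
\end{theorem}

The proof, in Appendix~\ref{app:classical}, uses the invariant behind Dehn's
theorem on dissecting rectangles~\cite{Deh03}.

\section{Coin-flipping based on bit-commitment}\label{sec:coin}

Theorem~\ref{thm:curve} and the equality $\Sigma_2=\{0,1,2\}$ show that
three-message commitment protocols for the coin approach Kitaev's curve only at
its endpoints, where one party controls the outcome. The same is true for any
fixed number of messages.

\begin{theorem}\label{thm:endpoints}
Fix $n$. Suppose that a sequence of $n$-message coin-flipping protocols based on
bit-commitment has $(\PB0,\PA0)\to(x_\infty,y_\infty)$ with
$x_\infty y_\infty=1/2$. Then $x_\infty=1/2$ or $y_\infty=1/2$.
\end{theorem}

Theorem~\ref{thm:coin} follows. If it failed for some $n$, then
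by~\eqref{eq:kitaev} some sequence would have
$x_\infty=y_\infty=1/\sqrt2$.

The idea of the proof is that neither party can be the first to give conclusive
evidence about its bit. While Alice's messages contain no such evidence, a
cheating Alice always keeps a chance of success. Near-equality
in~\eqref{eq:kitaev} then leaves almost no slack in the dual solution that bounds
Bob's cheating. On the other hand, conclusive evidence in Bob's messages would
require such slack. An induction over the messages shows that no conclusive
evidence is ever sent, although both bits are eventually revealed.

An induction in the same spirit, using fidelities, underlies Ambainis's lower
bound on the number of rounds~\cite{Amb01}. The details are in
Appendix~\ref{app:coin}.

\section{Conclusions}

We characterized the distributions for which two quantum messages give optimal
security. They include every fair die with at least four faces, and for these
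dice three-message protocols based on commitment are optimal too. For the coin,
commitment with a bounded number of messages is never optimal.

The main question we leave open is whether the gap $\delta_n$ in
Theorem~\ref{thm:coin} can be taken independent of $n$. We also do not know
whether more rounds of commitment make the three-sided die optimal, or whether
classical protocols with an unbounded number of messages are optimal for
non-square $D\ge5$.

\appendix

\section{From protocols to projections}\label{app:limit}

We prove Lemma~\ref{lem:limit}. Tracial states on sums of projections play a
similar role in the study of synchronous correlations~\cite{DPP19,MPS21}, and
the limiting argument below is modelled on that work.

\begin{lemma}\label{lem:round}
If $0\preceq\xi\preceq W$, then the projection $\Pi$ onto the positive
eigenspaces of $2\xi-W$ satisfies $\norm{\Pi W-\xi}_2^2\le\inner{W-\xi}\xi$.
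\end{lemma}

\begin{proof}
Let $H=2\xi-W$, with positive and negative parts $H_\pm$. Since
$-W\preceq H\preceq W$, we have
$\inner W{|H|}\ge\inner H{H_+}-\inner H{H_-}=\norm H_2^2$. Therefore
\begin{align*}
4\norm{\Pi W-\xi}_2^2&=\norm{(2\Pi-\id)W-H}_2^2
=\norm W_2^2+\norm H_2^2-2\inner W{|H|}\\
&\le\norm W_2^2-\norm H_2^2=4\inner{W-\xi}\xi. \qedhere
\end{align*}
\end{proof}

\paragraph{Passing to the limit.}
Suppose we have a sequence of tuples $(W,(\xi_c)_c)$, in varying dimensions,
with
\begin{equation}\label{eq:seq}
\norm W_2=1,\qquad 0\preceq\xi_c\preceq W,\qquad\inner{W-\xi_c}{\xi_c}\to0 .
\end{equation}
Let $\Pi_c$ be given by Lemma~\ref{lem:round}. Then
$\norm{\Pi_cW-\xi_c}_2\to0$. Since $\xi_c$ is Hermitian, we get
$\norm{[\Pi_c,W]}_2\to0$, and hence $\norm{[\Pi_c,W^2]}_*\to0$.

Pass to a subsequence along which $\tr(W^2\Pi_{c_1}\cdots\Pi_{c_k})$ converges
for every word $c_1\cdots c_k$. The limits define a state $\tau$ on the
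$*$-algebra freely generated by $D$ projections, and the commutator estimate
shows that $\tau$ is tracial. In the GNS representation, the generators are
projections in a von Neumann algebra on which $\tau$ is a faithful normal
tracial state.

The $c$th limit projection has trace $\lim\norm{\xi_c}_2^2$. If $G$ is a fixed
polynomial in the projections with $\norm{GW}_2\to0$, then $\tau(G^*G)=0$, so
the limit projections satisfy $G=0$.

\paragraph{Two messages.}
We may assume that Alice's initial state is pure. Let $\rho$ be the state she
keeps after the first message. Honest Bob's output is given by a POVM on that
message; let $E_c$ be its element for outcome $c$. Let $\rho_c$ be Alice's
unnormalized state conditioned on this outcome. Then $\sum_c\rho_c=\rho$ and
$\tr\rho_c=p_c$.

A cheating Alice may send any state, so $\PA c=\norm{E_c}_{\rm op}$ and
$\rho_c\preceq\PA c\,\rho$. The honest final state conditioned on $c$ is an
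extension of $\rho_c/p_c$, which we may take to be pure, and on it Alice accepts
$c$ with certainty. So Uhlmann's theorem gives $\PB c\ge\rF(\rho,\rho_c/p_c)$.

Put $W=\sqrt\rho$ and $\xi_c=(\rho_c/\PA c)^{1/2}$. Then $\xi_c\preceq W$, and
\[
\frac{p_c}{\PA c}=\norm{\xi_c}_2^2\ \le\ \inner W{\xi_c}\ \le\
\Big(\frac{p_c\,\PB c}{\PA c}\Big)^{1/2}.
\]
Both ends tend to $r_c$. So~\eqref{eq:seq} holds, and the limit projections have
traces $r_c$.

Next, $\Pi_cW^2=(\Pi_cW)(\Pi_cW)^*+\Pi_c[\Pi_c,W^2]$, which gives
$\norm{\Pi_cW^2-\xi_c^2}_*\to0$. Since $\sum_c\PA c\,\xi_c^2=W^2$, the
polynomial $G=\sum_cw_c\Pi_c-\id$ satisfies $\norm{GW^2}_*\to0$. Hence
$\norm{GW}_2^2\le\norm G_{\rm op}\norm{GW^2}_*\to0$. This proves the first part.

\paragraph{Three messages.}
Let $Z$ be optimal in~\eqref{eq:three}. Put $x'=\tr Z=D\PB c$ and $y'=D\PA c$,
so that $y'\to y$ and $x'y'\to D$. Define $W=\sqrt{Z/x'}$ and
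$\xi_a=\sqrt{\omega_a/x'}$. Then $\xi_a\preceq W$, and we write
$\eta_a=\inner{W-\xi_a}{\xi_a}\ge0$.

Let $N=\sum_a\sqrt{\omega_a}$, and take $\sigma=N^2/\norm N_2^2$
in~\eqref{eq:three}. By the Cauchy--Schwarz inequality,
\[
y'\ \ge\ \sum_a\frac{\inner N{\sqrt{\omega_a}}^2}{\norm N_2^2}\ \ge\
\frac{\norm N_2^2}D .
\]
So $\norm{\sum_a\xi_a}_2^2\le Dy'/x'$. Also $\inner W{\xi_a}=1/x'+\eta_a$.
Expanding the square,
\[
\Big\|\sum_a\xi_a-y'W\Big\|_2^2+2y'\sum_a\eta_a\ \le\
y'\Big(y'-\frac D{x'}\Big)\ \to\ 0 .
\]
So~\eqref{eq:seq} holds, and $G=\sum_a\Pi_a-y\,\id$ satisfies $\norm{GW}_2\to0$.

If the $\omega_a$ are simultaneously diagonal, their entrywise maximum is an
optimal $Z$. All the $\Pi_a$ are then diagonal, and so the limit projections
commute. This proves the second part. \qed

\section{Classical protocols}\label{app:classical}

We prove Theorem~\ref{thm:classical}. Consider the tree of partial transcripts
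that have positive probability in an honest run. Given a transcript, the private
randomness of the two parties is independent. So an honest party's next message
has a distribution determined by the transcript. At a leaf the two outputs are
independent and equal, so they are constant.

We define sets $K_j$ of triples $(\alpha,\beta,p)$, where
$\alpha,\beta\in[0,1]^D$ and $p$ is a distribution. The set $K_0$ consists of
the triples in which $p$ is a point mass and $\alpha,\beta\ge p$. The set
$K_{j+1}$ consists of the convex combinations of triples in $K_j$ that all have
the same $\alpha$ or all have the same $\beta$. By induction and
Carath\'eodory's theorem, each $K_j$ is compact. Each $K_j$ is also closed under
increasing coordinates of $\alpha$ or $\beta$ within $[0,1]$. Indeed, we can move
that coordinate towards $1$ by the same proportion in every term of a convex
combination.

At a node of the tree, let $p$ be the honest distribution of the outcome. Let
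$\alpha_c$ and $\beta_c$ be the probabilities with which Alice and Bob,
respectively, can force $c$ while staying in the tree. Where Alice speaks,
$\alpha$ is the coordinatewise maximum over the children and $(\beta,p)$ is the
honest average. Where Bob speaks, the roles of $\alpha$ and $\beta$ are
exchanged. So a node of height $j$ gives a triple in $K_j$, and every
$n$-message protocol has $\big((\PA c)_c,(\PB c)_c,p\big)\in K_n$.

By induction, every triple in $K_j$ satisfies $\alpha_c\beta_c\ge p_c$. Call a
triple \emph{tight} if equality holds for all $c$. We claim that tight triples
satisfy
\begin{equation}\label{eq:dehn}
\sum_c\alpha_c\otimes\beta_c=1\otimes1\qquad\text{in the ring }\R\otimes_\Q\R .
\end{equation}
In $K_0$, one term is $1\otimes1$ and each of the others has a zero factor. For
the inductive step, suppose that a tight triple equals
$\sum_i\lambda_i(\alpha,\beta^i,p^i)$ with all $\lambda_i>0$. Then each
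$(\alpha,\beta^i,p^i)$ is tight, and
\[
\sum_c\alpha_c\otimes\beta_c
=\sum_i(1\otimes\lambda_i)\sum_c\alpha_c\otimes\beta^i_c
=\sum_i1\otimes\lambda_i=1\otimes1 .
\]
The case of a common $\beta$ is symmetric.

If $n$-message classical protocols were optimal for the fair die, compactness
would give a tight triple with $\alpha_c=\beta_c=D^{-1/2}$ for all $c$. Since
$\sqrt D$ is irrational, there is a $\Q$-linear map $f:\R\to\Q$ with $f(1)=1$
and $f(D^{-1/2})=0$. Applying $f\otimes f$ to~\eqref{eq:dehn} gives $0=1$. \qed

\section{Bit-commitment with a bounded number of messages}\label{app:coin}

We prove Theorem~\ref{thm:endpoints}. Cheating probabilities are at least $1/2$,
so we assume for a contradiction that $x_\infty,y_\infty>1/2$. After passing to
a subsequence, all the protocols have the same order of speakers. We suppress
the index of the sequence.

\paragraph{The honest state.}
Each party prepares its bit in superposition, in a qubit that it keeps. Put
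\[
\hat\psi_a=e_a\otimes\psi_a,\qquad\hat\phi_b=e_b\otimes\phi_b,\qquad
\Psi_{ab}=\hat\psi_a\otimes\hat\phi_b,\qquad\Psi=\tfrac12\sum_{a,b}\Psi_{ab},
\]
where $e_0,e_1$ is a basis of the qubit. Messages only change who owns a
register, so the honest state is $\Psi$ throughout. We regard all operators as
acting on the whole space, and write $\ev T=\inner\Psi{T\Psi}$.

Alice's projection for outcome $0$ is
$\Pi_\rA=\sum_ae_ae_a^*\otimes\phi_a\phi_a^*$, acting on her qubit and Bob's
message registers. Bob's projection $\Pi_\rB$ is defined symmetrically. They
commute, and $\Gamma:=\Pi_\rA\Pi_\rB\Psi=(\Psi_{00}+\Psi_{11})/2$.

\paragraph{Dual solutions.}
We use Kitaev's dual semidefinite program~\cite{Kit03,ABDR04}. For these
protocols it says that $\PB0$ is the infimum of $\ev{X_0}$ over all chains
\[
X_0\succeq X_1\succeq\dots\succeq X_n=\Pi_\rA
\]
in which $X_t$ acts only on the registers that Alice holds after $t$ messages,
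and $X_t=X_{t-1}$ whenever she sends message $t$. In the same way, $\PA0$ is the
infimum of $\ev{Y_0}$ over chains $Y_0\succeq\dots\succeq Y_n=\Pi_\rB$ on Bob's
side.

Choose chains with $x:=\ev{X_0}\to x_\infty$ and $y:=\ev{Y_0}\to y_\infty$. Then
$\eps:=xy-1/2\to0$.

The operators $X_t$ and $Y_t$ commute, and only one of them changes at each
step. So $X_tY_t$ decreases, in the semidefinite order, from $X_0Y_0$ to
$\Pi_\rA\Pi_\rB$. Its expectation falls from $xy$ to $1/2$, a total of $\eps$.
The Cauchy--Schwarz inequality for the form $X_tY_t-\Pi_\rA\Pi_\rB$ gives, for
every vector $\zeta$,
\begin{equation}\label{eq:cs}
\big|\inner\zeta{X_tY_t\Psi}-\inner\zeta\Gamma\big|
\ \le\ \sqrt\eps\;\inner\zeta{X_tY_t\zeta}^{1/2}.
\end{equation}
Since $Y_t\succeq\Pi_\rB$, we also have, for every $s>0$,
\begin{equation}\label{eq:inv}
\inner\zeta{(Y_t+s)^{-1}\zeta}\le\norm\zeta^2
\qquad\text{whenever }\Pi_\rB\zeta=\zeta .
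\end{equation}

Let $g_s(T)=s(T+s)^{-1}$. We measure the slack in the first chain by
\[
L^X_t(s)=\ev{X_0-X_t}+\ev{X_t\,g_s(Y_t)},
\]
and define $L^Y_t(s)$ by exchanging $X$ and $Y$. Call a nonnegative quantity
$h(s)$ \emph{negligible} if $\lim_{s\to0}\limsup h(s)=0$, where the $\limsup$ is
taken along the sequence of protocols. Each of the next two lemmas also holds
with the parties exchanged.

\begin{lemma}\label{lem:leak}
Let $0\preceq M\preceq\id$ act on the registers that Bob has sent within the
first $t$ messages, and let $m_b=\inner{\phi_b}{M\phi_b}$. For $b\in\{0,1\}$ and
$s>0$,
\[
(2x-1)\,m_b\ \le\ \frac{\sqrt{m_{1-b}}}s
+\sqrt{8x}\Big(\sqrt{L^X_t(s)}+\sqrt{\eps/s}\Big).
\]
\end{lemma}

\begin{proof}
By symmetry, take $b=0$. Put
\[
R=(Y_t+s)^{-1},\qquad T=X_tY_tR,\qquad\zeta=M(\Psi_{00}+\Psi_{10})/\sqrt2 .
\]
Then $0\preceq T\preceq X_0$ and $\ev{X_0-T}=L^X_t(s)$. The operator $X_0$ acts
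on Alice's initial registers, on which $\zeta$ and $\Psi$ have the same tensor
factor. So $\inner\zeta{X_0\Psi}=xm_0/\sqrt2$ and $\inner\zeta{X_0\zeta}\le x$.
The Cauchy--Schwarz inequality for $X_0-T$ gives
\[
|\inner\zeta{T\Psi}|\ \ge\ xm_0/\sqrt2-\sqrt{x\,L^X_t(s)} .
\]

Now apply~\eqref{eq:cs} to the vector $R\zeta$. Since
$X_tY_tR^2\preceq X_0/s$, we obtain
\[
|\inner\zeta{T\Psi}|\ \le\ |\inner\zeta{R\,\Gamma}|+\sqrt{x\eps/s}.
\]
The operators $M$ and $R$ act on disjoint registers, and neither acts on Alice's
qubit. Hence
\[
2\sqrt2\,\inner\zeta{R\,\Gamma}
=\inner{\sqrt M\Psi_{00}}{R\sqrt M\Psi_{00}}+\inner{\Psi_{10}}{RM\Psi_{11}}.
\]
The projection $\Pi_\rB$ commutes with $M$ and fixes $\Psi_{00}$, so the first
term is at most $m_0$ by~\eqref{eq:inv}. The second has modulus at most
$\sqrt{m_1}/s$. Combining the three displays proves the lemma.
\end{proof}

\begin{lemma}\label{lem:alive}
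If $t=0$ or $L^Y_t$ is negligible, then $\ev{g_s(Y_t)}$ is negligible.
\end{lemma}

\begin{proof}
Put $h_{ab}(s)=\inner{\Psi_{ab}}{g_s(Y_t)\Psi_{ab}}$. By the Cauchy--Schwarz
inequality, $\ev{g_s(Y_t)}\le\sum_{a,b}h_{ab}(s)$. By~\eqref{eq:inv},
$h_{bb}(s)\le s$.

Let $M_b=(\id\otimes\hat\phi_b)^*\,g_s(Y_t)\,(\id\otimes\hat\phi_b)$. This
operator lies between $0$ and $\id$, acts only on the registers that Alice has
sent, and satisfies $h_{ab}(s)=\inner{\psi_a}{M_b\psi_a}$.

If $t=0$, then $M_b$ is a scalar, so $h_{1-b,b}(s)=h_{bb}(s)\le s$. Otherwise,
apply Lemma~\ref{lem:leak} to $M_b$ with the parties exchanged. For every
$s'>0$,
\[
(2y-1)\,h_{1-b,b}(s)\ \le\ \frac{\sqrt s}{s'}
+\sqrt{8y}\Big(\sqrt{L^Y_t(s')}+\sqrt{\eps/s'}\Big).
\]
Take the $\limsup$ along the sequence, then let $s\to0$, and then $s'\to0$.
Since $y_\infty>1/2$, the quantity $h_{1-b,b}$ is negligible.
\end{proof}

\paragraph{The induction.}
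We claim that $L^X_t$ and $L^Y_t$ are negligible for $0\le t\le n$. For $t=0$,
we have $L^X_0(s)=x\ev{g_s(Y_0)}$, which is negligible by
Lemma~\ref{lem:alive}. The same argument applies to $L^Y_0$.

Assume the claim for $t-1$. By symmetry, suppose that Alice sends message $t$,
and write $X=X_t=X_{t-1}$. First,
\[
L^Y_t(s)-L^Y_{t-1}(s)=\ev{(Y_{t-1}-Y_t)\,X(X+s)^{-1}}\ \le\ \eps/s .
\]
So $L^Y_t$ is negligible. By Lemma~\ref{lem:alive}, so is $\ev{g_s(Y_t)}$.

For $K>0$, let $Q$ be the spectral projection of $X$ for eigenvalues above $K$.
It commutes with $Y_{t-1}$ and $Y_t$, and $\norm{Q\Psi}^2\le x/K$.
Applying~\eqref{eq:cs} at time $t-1$ to the vector $Q\Psi$ gives
\[
\ev{QXY_{t-1}}\le\sqrt{x/K}+\sqrt{\eps xy}.
\]
We have $X\,g_s(Y_t)\preceq QX+K\,g_s(Y_t)$. For every $s'>0$, we also have
$\id\preceq g_{s'}(Y_{t-1})+Y_{t-1}/s'$, and so
$QX\preceq X\,g_{s'}(Y_{t-1})+QXY_{t-1}/s'$. Together these give
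\[
L^X_t(s)\ \le\ L^X_{t-1}(s')+\frac{\sqrt{x/K}+\sqrt{\eps xy}}{s'}
+K\,\ev{g_s(Y_t)} .
\]
Take the $\limsup$ along the sequence, and then let $s\to0$, $K\to\infty$, and
$s'\to0$, in this order. It follows that $L^X_t$ is negligible, which proves the
claim.

Finally, apply Lemma~\ref{lem:leak} with $t=n$ and $M=\phi_0\phi_0^*$. Here
$m_0=1$ and $m_1=0$. Since $L^X_n$ is negligible, we get $2x_\infty-1\le0$. This
contradicts $x_\infty>1/2$. \qed

\end{document}
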